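# BEYOND THE SINGLE TRAJECTORY: QUERY BOUNDS FOR REPRODUCING INDEPENDENT-TASK CONFLUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-task method LOGIC trains one model copy per task for $T$ steps and averages the $K$ copies. Its central theoretical result is that, under linear-independence assumptions, one trajectory with nonnegative task weights cannot reproduce this centroid to second order. We prove lower bounds against *every* adaptive algorithm, even when a single probe returns all $K$ gradients. For exact gradients, convex $\beta$-smooth quadratics in high dimension, step size $\eta\le1/\beta$ and uniform weights, we determine the worst-case number of probes up to universal constant factors in count and accuracy. With $\tau=\eta\beta T$ and normalized error $e^{-\tau}\le\epsilon\le\epsilon_0$, it is $\Theta(K\sqrt{\tau\log(1/\epsilon)})$ for deterministic algorithms and $\Theta(\min\{K,\epsilon^{-2}\}\sqrt{\tau\log(e+1/(K\epsilon^2))})$ for randomized ones. For general smooth losses, under the original independence assumptions, we also extend the second-order obstruction to signed weights, any number of steps, and averages of up to $K-1$ trajectories.

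## 1 INTRODUCTION

Most multi-task optimizers evaluate all task gradients at one point and combine them into a step. LOGIC (Anonymous, 2026) instead advances a separate copy for each task and moves toward their weighted centroid. To show that this is a different operation, its authors prove an unreachability result, their Proposition 4: $T$ steps along nonnegative combinations of task gradients cannot match the centroid to second order in the step size.

That result concerns one family of updates. It explicitly leaves signed coefficients open, and it does not cover momentum, preconditioning or auxiliary iterates. It gives no size for the gap. It also rests on an expansion that, according to the authors' measurements, stops being accurate during training.

We ask how many points *any* algorithm must visit to approximate the centroid, for windows of any length. The difficulty is that a visit reveals the gradients of all tasks, so one well-chosen point could serve many tasks at once. We make three contributions.

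- **A lower bound against all algorithms.** On high-dimensional convex quadratics with $\eta\beta\le1$, we bound the error of every adaptive algorithm, without expanding in $\eta$ (Proposition 6). The main tool is a direct-sum inequality that limits the benefit of sharing probes (Proposition 4).
- **Matching algorithms.** In that setting with uniform weights, the bounds are attained up to constant factors in count and accuracy, both with and without randomization (Proposition 7).
- **An obstruction for fewer than $K$ trajectories.** For smooth losses with independent Hessian–gradient products, no average of fewer than $K$ aggregation trajectories matches the centroid to second order, whatever the signs and the number of steps (Proposition 1). This contains the original result.

## 2 Related Work

**Independent Trajectories and Joint Training.** Nichol et al. (2018) use second-order expansions to study Reptile. Zhou et al. (2025) compute and bound from above the second-order gap between task arithmetic and joint gradient descent. Charles & Konečný (2021) study local updates on quadratics through polynomials in the Hessians. The closest work is Anonymous (2026), whose expansion we reuse in Proposition 1. The identity we add there is a discrete integration by parts. Sign obstructions of this kind are familiar for splitting methods (Beauchard et al., 2024).

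**Oracle Lower Bounds.** The finite-sum bounds of Woodworth & Srebro (2016) charge for each component separately. Our oracle returns all components at once, so the cost of *minimizing* their average does not grow with $K$. For a single matrix, Chewi et al. (2023), Dereziński et al. (2026) and Chen et al. (2026) reduce $q$ adaptive products to block Krylov iteration of depth $q$. Applied task by task, that reduction allows depth $q$ on every task, whereas we need depth $O(q/K)$ on most tasks. Our Gaussian conditioning and our use of a determinant potential have precedents in the PCA lower bound of Simchowitz et al. (2018). The description of Gaussian matrices by shifts is Voiculescu's (1991).

**Analytic Tools.** Proposition 3 is a variant of Wolff's theorem on ideals of $H^\infty$. Its proof uses Green's formula and curvature, following Treil & Wick (2005) and Treil (2007). The upper bounds use the random-walk form of Chebyshev expansions (Sachdeva & Vishnoi, 2014) and randomly sampled degrees (Han et al., 2018).

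## 3 The Probe Model

**Independent Task Updates.** Fix losses $\mathcal L_1,\dots,\mathcal L_K$ on $\mathbb R^n$, an anchor $\theta$, a window $T\ge2$, and weights $c_1\ge\dots\ge c_K>0$ summing to one. The target is the centroid
$$\bar\theta(T)=\sum_kc_k\theta_k(T),\qquad\theta_k(0)=\theta,\quad\theta_k(t+1)=\theta_k(t)-\eta\nabla\mathcal L_k(\theta_k(t)).$$
Write $g_k=\nabla\mathcal L_k(\theta)$ and $H_k=\nabla^2\mathcal L_k(\theta)$.

**Probes.** An algorithm knows all parameters and receives $g_1,\dots,g_K$ for free. A *probe* at a point returns all $K$ losses and gradients there. After at most $q$ adaptive probes, the algorithm outputs $\hat\theta$. Its rules are arbitrary measurable functions of its observations and random seed. LOGIC uses $K(T-1)$ probes, and a $T$-step single trajectory uses $T-1$.

**Admissible Instances.** The query bounds assume $0<\eta\beta\le1$ and concern the losses
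$$\mathcal L_k(\theta+v)=\langle g_k,v\rangle+\tfrac12\langle v,H_kv\rangle,\qquad0\preceq H_k\preceq\beta I,\quad\|g_k\|\le G,$$
which we call *admissible*. A probe at $\theta+v$ is then equivalent to receiving $H_1v,\dots,H_Kv$. The error is normalized by the largest possible displacement:
$$\mathrm{err}=\|\hat\theta-\bar\theta(T)\|/(\eta TG).$$
Let $Q_{\rm det}(\epsilon)$ be the least $q$ such that, in every dimension, some deterministic algorithm has $\mathrm{err}\le\epsilon$ on all admissible instances. Define $Q_{\rm rand}(\epsilon)$ likewise, with success probability at least $2/3$ on each instance.

**The Degree of a Window.** Put $h=\eta\beta$ and $\tau=hT$. Let $S_t$ be the random walk from $0$ that steps $+1$ or $-1$ with probability $h/4$ each and otherwise stays put. Let $Z$ be its position at an independent uniform time in $\{0,\dots,T-1\}$. Define
$$p(j)=\Pr(Z=j),\qquad\Pi(j)=\Pr(|Z|>j),\qquad d(\epsilon)=\min\{j\in\mathbb Z_{\ge0}:\Pi(j)\le\epsilon\}.$$

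## 4 Results

### 4.1 Error at a Given Budget

For uniform weights and large $n$, the best worst-case error $e(q)$ of a deterministic algorithm on admissible instances satisfies
$$\tfrac1{66}\,\Pi(\lfloor16q/K\rfloor)\le e(q)\le\Pi(\lfloor q/K\rfloor)\qquad\text{for all }q,K,T.$$
The lower bound is Proposition 6(b) with $J=\lfloor16q/K\rfloor$. The upper bound gives each task its own $\lfloor q/K\rfloor$ probes. Sharing probes therefore improves the budget and the error by at most constant factors.

### 4.2 Budget at a Given Error

Table 1: **Probes needed on admissible instances** (Corollaries 6.1 and 7.1). Here $\epsilon_0>0$ is a universal constant.

| Accuracy | Weights | Deterministic | Randomized |
|---|---|---|---|
| Second order in $\eta$ | positive | $K$ | $K$ |
| Exact | positive | $K(T-1)$ | $K(T-1)$ |
| $e^{-\tau}\le\epsilon\le\epsilon_0$ | uniform | $\Theta\big(K\sqrt{\tau\log(1/\epsilon)}\big)$ | $\Theta\big(\min\{K,\epsilon^{-2}\}\sqrt{\tau\log(e+1/(K\epsilon^2))}\big)$ |

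## 5 Discussion

On admissible instances, the obstacle to reproducing the centroid is missing information, so a change of update rule cannot remove it. LOGIC uses the fewest probes possible for computing its centroid exactly. At a small fixed error, long windows can be compressed to order $\sqrt\tau$ probes per task, and randomization removes the dependence on $K$. Tight bounds for very uneven weights and for nonquadratic losses remain open.

# A Appendix

## A.1 Theoretical Analysis

**Purpose and roadmap.** Proposition 1 treats aggregation trajectories and is independent of the rest. Proposition 2 describes the centroid on quadratics. Propositions 3 and 4 prove a direct-sum inequality for triangular matrices, and Proposition 5 extracts such matrices from any algorithm. Together they give the main results, Propositions 6 and 7.

**What we do not claim.** The query lower bounds are worst-case and require large dimension. Only Proposition 1 holds instance by instance. None of the results says that the centroid has lower loss than another point.

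**Setup and notation.** For a real polynomial $f=\sum_jf_jz^j$, put $\|f\|^2=\sum_jf_j^2$ and $f_{\ge J}=\sum_{j\ge J}f_jz^j$. Complex inner products are linear in the first argument.

**Assumptions.** Statements about general losses use the conditions of Anonymous (2026).

(A1) Each $\mathcal L_k$ is $C^2$ with $\|\nabla^2\mathcal L_k\|_{\rm op}\le\beta$.

(A2) $\|\nabla\mathcal L_k\|\le G$.

(A3) $\nabla^2\mathcal L_k$ is $L$-Lipschitz.

They need hold only on a ball about $\theta$ containing all the iterates.

### A.1.1 Why fewer than $K$ trajectories do not suffice

Consider $m\le K$ trajectories, each with any finite number of steps:
$$\psi_i(0)=\theta,\qquad\psi_i(t+1)=\psi_i(t)-\sum_kw_{ik}(t)\nabla\mathcal L_k(\psi_i(t)),\qquad\sum_{t,k}|w_{ik}(t)|\le s.$$
The coefficients are arbitrary reals and may depend on $\eta$ and on the losses. Let $\hat\theta$ be a convex combination of the endpoints, with weights $\lambda_i$. Put
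$$\sigma=\min\Big\{\Big\|\sum_{k,j}E_{kj}H_kg_j+\sum_ku_kg_k\Big\|:\ \|E\|_F=1,\ u\in\mathbb R^K\Big\}.$$
This is positive when the $K+K^2$ vectors $g_k$ and $H_kg_j$ are linearly independent.

**Proposition 1 (signed weights and several trajectories).** *Assume (A1)–(A3). Zero weights $c_k$ are allowed here.*

*(a) Every such $\hat\theta$ satisfies*
$$\|\hat\theta-\bar\theta(T)\|\ge\sigma\eta^2\binom T2\Big(\sum_{k>m}c_k^2\Big)^{1/2}-\tfrac16G(LG+\beta^2)(s^3+\eta^3T^3).$$

*(b) Suppose the coefficients are $\eta$ times constants, $\lambda$ is fixed, the vectors $H_kg_j$ are linearly independent, and more than $m$ of the $c_k$ are nonzero. Then the $\eta^2$ terms of $\hat\theta$ and $\bar\theta(T)$ differ.*

*(c) For uniform weights, there are quadratic losses and trajectories attaining the leading term in (a).*

**Proof.** Take one trajectory, with coefficient vectors $w(t)\in\mathbb R^K$, and put $s_t=\sum_{r<t}\|w(r)\|_1$. Then $\|\psi(t)-\theta\|\le Gs_t$. By (A1), $\psi(t)-\theta$ differs from $-\sum_{r<t}\sum_jw_j(r)g_j$ by at most $\beta Gs_t^2/2$. Taylor's theorem gives
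$$\Big\|\nabla\mathcal L_k(\psi(t))-g_k+\sum_{r<t}\sum_jw_j(r)H_kg_j\Big\|\le\tfrac12G(LG+\beta^2)s_t^2.$$
Since $\sum_t(s_{t+1}-s_t)s_t^2\le s^3/3$, the endpoint is within $\frac16G(LG+\beta^2)s^3$ of
$$\theta-\sum_kW_kg_k+\sum_{k,j}M_{kj}H_kg_j,\qquad W=\sum_tw(t),\quad M=\sum_{r<t}w(t)w(r)^\top.$$
Regardless of signs,
$$M+M^\top=WW^\top-\sum_tw(t)w(t)^\top\preceq WW^\top.$$

Let $\bar M$ be the $\lambda$-average of the $m$ matrices $M$. The centroid has the same expansion, with $s=\eta T$ and matrix $M^\star=\eta^2\binom T2\operatorname{diag}(c)$. Let $P$ project onto a $(K-m)$-dimensional subspace orthogonal to the $m$ vectors $W$. Then
$$P\big(M^\star-\tfrac12(\bar M+\bar M^\top)\big)P\succeq PM^\star P\succeq0.$$
Symmetrization and compression do not increase the Frobenius norm. Cauchy interlacing therefore gives
$$\|M^\star-\bar M\|_F\ge\|PM^\star P\|_F\ge\eta^2\binom T2\Big(\sum_{k>m}c_k^2\Big)^{1/2}.$$
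This proves (a) and (b).

For (c), choose orthonormal vectors $g_j,u_{kj}$ and set $H_k=\sum_j(u_{kj}g_j^\top+g_ju_{kj}^\top)$, so that $\sigma=1$. Partition the tasks into $m$ nonempty groups. Run $T$ gradient steps on each group's mean loss, and weight the endpoints by group size. The first-order terms agree, and $M^\star-\bar M$ is $\eta^2\binom T2/K$ times a projection of rank $K-m$. □

**Reading.** Part (b) with $m=1$, $T$ steps and nonnegative coefficients is the original unreachability result. Part (a) also covers coefficients that vary with $\eta$. For fixed $T$, $m<K$ and $\sigma>0$, the gap persists whenever $s=o(\eta^{2/3})$.

### A.1.2 What the centroid is on quadratics

From now on, instances are admissible and scaled so that $G=1$. Unrolling the updates gives
$$\bar\theta(T)=\theta-\eta Ty,\qquad y=\sum_kc_k\phi(H_k)g_k,\qquad\phi(\lambda)=\frac1T\sum_{t<T}(1-\eta\lambda)^t.$$
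Writing $\hat\theta=\theta-\eta T\hat y$, we have $\mathrm{err}=\|\hat y-y\|$. For an integer $B\ge1$, let $f^B$ be the polynomial of degree $T-2$ with coefficients
$$f^B_j=B^{-1/2}\sum_{i=0}^{B-1}p(j+1+i).$$

**Proposition 2 (the walk).**

*(a) $\phi(\lambda)=\mathbb E\,C_{|Z|}(1-2\lambda/\beta)$, where $C_j(\cos\vartheta)=\cos j\vartheta$.*

*(b) $p$ and $\Pi$ are nonincreasing and log-concave on $j\ge0$.*

*(c) For each integer $J\ge0$ there is a $B$ with $\|f^B_{\ge J}\|\ge\Pi(J)/16$.*

**Proof.** *(a)* If $1-2\lambda/\beta=\cos\vartheta$, then $1-\eta\lambda=\mathbb Ee^{i\vartheta S_1}$. Hence $\phi(\lambda)=\mathbb E\cos(Z\vartheta)$.

*(b)* One step of the walk increases $\mathbb E(S_t-j)_+$ by $\frac h4\Pr(S_t=j)$. Summing over $t<T$ gives $p(j)=\frac4\tau\mathbb E(S_T-j)_+$ for $j\ge0$. Thus $p$ and $\Pi$ are multiples of iterated tail sums of the law of $S_T$. The step law is log-concave, convolution preserves log-concavity, and a tail sum is a convolution with the indicator of a half-line.

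*(c)* We may assume $\Pi(J)>0$. Let $w\ge1$ be least with $p(J+1+w)\le p(J+1)/2$. By (b), $p(J+1+iw)\le2^{-i}p(J+1)$, so $\Pi(J)\le4w\,p(J+1)$. Take $B=\lceil w/2\rceil$. Since $2B-2<w$, we have $f_j^B\ge\sqrt B\,p(J+1)/2$ for $J\le j<J+B$. Therefore $\|f^B_{\ge J}\|\ge B\,p(J+1)/2\ge\Pi(J)/16$. □

### A.1.3 How much sharing probes can gain

**Proposition 3 (a division estimate).** *Let $b(z)=\sum_jb_jz^j$ be a vector polynomial with real coefficients, and let $\nu>0$. Suppose $\|b(z)\|=1$ for $|z|=1$ and $\|b(z)\|^2\ge|z|^\nu$ for $|z|\le1$. Then, for every real polynomial $f$ and integer $J\ge3\nu/2$,*
$$\|f_{\ge J}\|^2\le4\sum_{r\ge0}\Big\|\sum_jf_{j+r}b_j\Big\|^2.$$

**Proof.** Let $\mu$ be normalized arc length on the unit circle, and let $dA$ be area measure on the unit disc $\mathbb D$. On the circle, split $\bar fb=u+W$, where $u$ collects the powers $z^{-r}$ with $r\ge0$, and $W$ is a polynomial with $W(0)=0$. The sum in the statement equals $U^2:=\int\|u\|^2d\mu$.

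Put $F=f_{\ge J}$ and $\chi=\langle W,b\rangle/\|b\|^2$. On the circle $\bar f=\langle u,b\rangle+\chi$, so
$$\|F\|^2=\int\bar fF\,d\mu\le U\|F\|+\Big|\int\chi F\,d\mu\Big|.\tag{1}$$

Write $b=z^\alpha\tilde b$ with $\tilde b(0)\ne0$. Then $2\alpha\le\nu$, and $\tilde b$ has no zero in the closed disc. Since $W(0)=0$ and $J\ge\alpha$, the function $\chi F/z$ is smooth there. Stokes' theorem gives
$$\int\chi F\,d\mu=\frac1\pi\int_{\mathbb D}(\bar\partial\chi)\frac Fz\,dA.\tag{2}$$

Set $\Omega=b\wedge W$ and $\varphi=\log\|\tilde b\|^2$. For $z\neq0$, differentiation gives
$$\bar\partial\chi=\frac{\|b\|^2\langle W,b'\rangle-\langle W,b\rangle\langle b,b'\rangle}{\|b\|^4}=\frac{\langle\Omega,b\wedge b'\rangle}{\|b\|^4},\qquad\kappa:=\tfrac14\Delta\varphi=\frac{\|b\wedge b'\|^2}{\|b\|^4}.$$
Consequently $|\bar\partial\chi|\le\|\Omega\|\sqrt\kappa\,|z|^{-\nu}$.

The function $\varphi$ is smooth, subharmonic and zero on the circle, so $\varphi\le0$. Also $\varphi\ge\nu\log|z|$, so its outward derivative on the circle is at most $\nu$. The function $\|\Omega\|^2$ is subharmonic because $\Omega$ is a polynomial. On the circle, $\|\Omega\|=\|b\wedge u\|\le\|u\|$. Green's identity now yields
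$$4\int_{\mathbb D}\|\Omega\|^2\kappa\,dA=2\pi\int\|\Omega\|^2\partial_r\varphi\,d\mu+\int_{\mathbb D}\varphi\,\Delta\|\Omega\|^2dA\le2\pi\nu U^2.$$
In polar coordinates,
$$\int_{\mathbb D}|F|^2|z|^{-2\nu-2}dA=\sum_{j\ge J}\frac{\pi f_j^2}{j-\nu}\le\frac{2\pi}\nu\|F\|^2.$$
By Cauchy–Schwarz, (2) has modulus at most $U\|F\|$. Then (1) gives $\|F\|\le2U$. □

A *triangular system of size $q$* consists of vectors $a_k\in\mathbb R^q$ and strictly lower triangular matrices $A_k\in\mathbb R^{q\times q}$, for $k=1,\dots,K$, such that
$$\sum_k(a_ka_k^\top+A_kA_k^\top)\preceq I.\tag{3}$$
Its *defects* for a real polynomial $f$ are defined by $\delta_k^2=\|f\|^2-\|f(A_k)a_k\|^2$.

**Proposition 4 (direct-sum inequality).** *For every triangular system and every real polynomial $f$, we have $\delta_k^2\ge0$. Moreover, taking $\delta_k\ge0$:*

*(a) $\sum_k(\|f\|^2-\delta_k^2)\le q\|f\|^2$.*

*(b) If $f\ne0$ and all defects vanish, then $q\ge K(\deg f+1)$.*

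*(c) For every integer $J\ge0$, at most $8q/(J+1)$ indices satisfy $\delta_k<\frac12\|f_{\ge J}\|$.*

**Proof.** The case $q=0$ is immediate, so assume $q\ge1$.

*Factoring the defects.* Put $x_{k,j}=A_k^ja_k$, $x_k(z)=\sum_jx_{k,j}z^j$ and $M_k=[a_k\ A_k]$. Then $x_k$ is a polynomial, $\|M_k\|_{\rm op}\le1$, and $x_k=M_k\binom1{zx_k}$. We use the standard defect construction for a contraction:
$$b_k(z)=\sum_jb_{k,j}z^j=(I-M_k^\top M_k)^{1/2}\binom1{zx_k(z)}.$$
It satisfies
$$b_k(z)^\top b_k(w)=1-(1-zw)\,x_k(z)^\top x_k(w).\tag{4}$$
Divide by $1-zw$ and compare coefficients, with $b_{k,j}=0$ for $j<0$:
$$\sum_{r\ge0}b_{k,i-r}^\top b_{k,j-r}=\mathbf 1_{i=j}-x_{k,i}^\top x_{k,j}.\tag{5}$$
Multiplying by $f_if_j$ and summing gives
$$\delta_k^2=\sum_{r\ge0}\Big\|\sum_jf_{j+r}b_{k,j}\Big\|^2\ge0.\tag{6}$$

Since (6) holds for every $f$, the matrix with columns $x_{k,j}$ is a contraction. Thus $Y_k:=\sum_jx_{k,j}x_{k,j}^\top\preceq I$. Also $Y_k=a_ka_k^\top+A_kY_kA_k^\top$, so (3) gives $\sum_kY_k\preceq I$. Taking traces,
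$$\sum_{k,j}\|x_{k,j}\|^2\le q.\tag{7}$$
Part (a) follows by Cauchy–Schwarz.

For (b), read the terms of (6) in the order $r=\deg f,\dots,0$. They force $b_{k,j}=0$ for $j\le\deg f$. Then (5) gives $\|x_{k,j}\|=1$ for these $j$, and (7) applies.

*A product bound.* We claim that every nonempty index set $\mathcal I$ satisfies
$$\prod_{k\in\mathcal I}\|b_k(z)\|^2\ge|z|^{4q}\qquad(|z|\le1).\tag{8}$$
By continuity we may fix $z$ with $\rho=|z|^2\in(0,1)$. Let $P_t$ project onto the first $t$ coordinates. Define Hermitian matrices $\Gamma_0=I,\Gamma_1,\dots,\Gamma_q$ by
$$v^*\Gamma_tv=\|v\|^2-(1-\rho)\Big\|P_t\sum_{k\in\mathcal I}v_kx_k(z)\Big\|^2,\qquad v\in\mathbb C^{\mathcal I},$$
and let $D_t$ be the diagonal part of $\Gamma_t$. By (4), the left side of (8) is $\det D_q$.

Strict triangularity gives $P_tA_k=P_tA_kP_{t-1}$. By (3), the block row $[M_k]_{k\in\mathcal I}$ is a contraction. Hence
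$$\Big\|P_t\sum_kv_kx_k\Big\|^2\le\sum_k|v_k|^2\big(1+\rho\|P_{t-1}x_k\|^2\big),$$
which is equivalent to $\Gamma_t\succeq\rho D_{t-1}$. By induction, every $\Gamma_t$ is positive definite.

For each $t$ we have $\Gamma_{t-1}=\Gamma_t+ww^*$ for some vector $w$. Put $\lambda_t=\log(\det D_{t-1}/\det D_t)$. The inequality $-\log(1-x)\ge x$ gives $\lambda_t\ge w^*D_{t-1}^{-1}w$. Therefore
$$\frac{\det\Gamma_{t-1}}{\det\Gamma_t}=1+w^*\Gamma_t^{-1}w\le1+\frac{\lambda_t}\rho.$$
Let $\lambda\ge0$ be the mean of the $\lambda_t$. The inequalities of Hadamard and Jensen give
$$q\lambda=-\log\det D_q\le-\log\det\Gamma_q\le q\log(1+\lambda/\rho).$$
Thus $\lambda e^{\lambda/2}\le e^\lambda-1\le\lambda/\rho$, so $\lambda\le2\log(1/\rho)$. This proves (8).

*Part (c).* Let $\mathcal I$ be the set of indices in question, and suppose its size $m$ exceeds $8q/(J+1)$. We show that the mean of $\delta_k^2$ over $\mathcal I$ is at least $\|f_{\ge J}\|^2/4$, a contradiction.

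If $q\le m/2$, part (a) makes this mean at least $\|f\|^2/2$. Otherwise $J>8q/m-1>6q/m$. Stack the polynomials as $b=m^{-1/2}(b_k)_{k\in\mathcal I}$. By (4), $\|b\|=1$ on the circle. By (8) and the AM–GM inequality, $\|b(z)\|^2\ge|z|^{4q/m}$. Proposition 3 with $\nu=4q/m$, together with (6), gives the bound. □

**Reading.** Proposition 5 will identify $\delta_k$ with a part of task $k$ that the algorithm has not seen. Part (c) says that only $O(q/(J+1))$ tasks can be known substantially better than $J$ dedicated probes would allow.

Mixing tasks in one probe can strictly help. For $K=q=2$ and $f=1+z$, dedicated probes leave $\delta_1^2+\delta_2^2=2$. The system $a_{1,2}=(1/\sqrt2,\pm1/\sqrt3)^\top$, $(A_{1,2})_{21}=\pm1/\sqrt6$ leaves only $3/2$.

### A.1.4 From algorithms to triangular systems

**Proposition 5 (Gaussian instances).** *Fix all parameters except $n$, including $q$, $B$ and $\gamma>0$. For all large $n$ there is a random instance with the following property. For every deterministic $q$-probe algorithm, with probability at least $1-\gamma$:*

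*(a) The instance is admissible.*

*(b) There are a triangular system of size $q$, with defects $\delta_k$ for $f^B$, and a proper subspace $\mathcal S$ containing $\hat y$, all $g_k$, all probe vectors $v$ and all answers $H_kv$, such that*
$$\operatorname{dist}(y,\mathcal S)\ge\Big(\sum_kc_k^2\delta_k^2\Big)^{1/2}-\gamma,\qquad\operatorname{dist}(\phi(H_k)g_k,\mathcal S)\ge\delta_k-\gamma\quad\text{for all }k.$$

**Proof.** Let $X_1,\dots,X_K$ be independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. Set
$$H_k=\frac\beta2\Big(I-\frac{X_k}{2+n^{-1/4}}\Big).$$
The bound $\Pr(\|X_k\|_{\rm op}>2+s)\le2e^{-ns^2/4}$ (Davidson & Szarek, 2001) gives $0\preceq H_k\preceq\beta I$ with probability tending to one. Below, $o(1)$ denotes convergence to zero in probability, uniformly over algorithms.

*Exposing a vector.* We keep a list of vectors, initially the first $K$ standard basis vectors, which we name $e_{1,0},\dots,e_{K,0}$. To *expose* $v$ in round $t$, do the following.

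1. Let $P_t$ project onto $\{v_1,\dots,v_{t-1}\}^\perp$, and add $v_t=P_tv/\|P_tv\|$ to the list. If $P_tv=0$, use a measurably chosen unit vector in the range of $P_t$.
2. Reveal all $X_kv_t$, and put $\zeta_{k,t}=P_tX_kv_t$.
3. For $k=1,\dots,K$ in turn, add to the list the normalized component $\xi_{k,t}$ of $\zeta_{k,t}$ orthogonal to the current list.

The $\xi_{k,t}$ are orthonormal, and $\xi_{k,t}\perp v_s$ for $s\le t$. The span of the list contains $v$ and every $X_kv$.

*Three phases.* Put $N=B+T$.

- **Phase 1.** For $j=0,\dots,N-1$ and each $k$, expose $e_{k,j}$ and define $e_{k,j+1}=\sum_t\langle e_{k,j},v_t\rangle\xi_{k,t}$. Later rounds contribute nothing to this sum. Then set $g_k=B^{-1/2}\sum_{i=0}^{B-1}e_{k,N-i}$. This defines the instance without reference to the algorithm.
- **Phase 2.** Run the algorithm and expose its probe vectors, padding to exactly $q$ rounds. Add $\hat y$ to the list, and let $\mathcal S$ be the span of the list at this time.
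- **Phase 3.** Continue the recursion of Phase 1 for $j=N,\dots,N+T$.

The number of rounds does not depend on $n$.

*The matrices act as shifts.* Conditionally on the rounds before $t$, the blocks $P_tX_kP_t$ are independent GOE matrices on the range of $P_t$, with unchanged variances. To see this by induction, use rotational invariance to make $v_t$ the first basis vector. Round $t$ then reveals only the first row and column of each block.

So $\zeta_{k,t}$ is conditionally centered Gaussian with covariance $(P_t+v_tv_t^\top)/n$, independently across $k$. Its norm is $1+o(1)$, and its projection on the span of the list has mean square $O(1/n)$. Hence $\xi_{k,t}$ is almost surely well defined and equals $\zeta_{k,t}+o(1)$.

Put $\ell_k=\sum_t\xi_{k,t}v_t^\top$, summing over all rounds. By the symmetry of $X_k$,
$$X_kv_t=\zeta_{k,t}+\sum_{s<t}\langle\zeta_{k,s},v_t\rangle v_s=(\ell_k+\ell_k^\top)v_t+o(1).$$
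The $\ell_k$ are isometries on $\operatorname{span}\{v_t\}$. Their ranges are orthogonal to each other and to every $e_{k',0}$, and $e_{k,j+1}=\ell_ke_{k,j}$. It follows by induction that all the $e_{k,j}$ are orthonormal. In particular $\|g_k\|=1$, which proves (a), and the Phase 1 vectors $v_t$ are exactly the $e_{k,j}$ with $j<N$.

Since $\ell_k^\top e_{k,j}=e_{k,j-1}$, for $1\le j\le N+T$ we obtain
$$(I-\eta H_k)e_{k,j}=(1-\tfrac h2)e_{k,j}+\tfrac h4(e_{k,j-1}+e_{k,j+1})+o(1).$$
This is one step of the walk $S_t$. Starting from the indices that occur in $g_k$, $T-1$ steps stay in the stated range. Therefore
$$\phi(H_k)g_k=s_k+\ell_ku_k+o(1),\qquad u_k=\sum_jf_j^Be_{k,N+j},\tag{9}$$
where $s_k\in\operatorname{span}\{e_{k,j}:j\le N\}\subseteq\mathcal S$.

*The triangular system.* For $t,s$ in Phase 2, define
$$(a_k)_t=\langle v_t,e_{k,N}\rangle,\qquad(A_k)_{ts}=\langle v_t,\xi_{k,s}\rangle.$$
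Each $A_k$ is strictly lower triangular. The $e_{k,N}$ and the Phase 2 vectors $\xi_{k,s}$ form an orthonormal family, so Bessel's inequality gives (3).

For $t$ in Phase 2 and $0\le j\le T$,
$$\langle v_t,e_{k,N+j+1}\rangle=\sum_s\langle v_t,\xi_{k,s}\rangle\langle v_s,e_{k,N+j}\rangle.$$
The second factor vanishes for $s$ in Phase 1, and the first vanishes for $s$ in Phase 3. Thus the Phase 2 coordinates of $e_{k,N+j}$ form the vector $A_k^ja_k$, and those of $u_k$ form $f^B(A_k)a_k$.

The vector $u_k$ lies in $\operatorname{span}\{v_t\}$, has norm $\|f^B\|$, and has no Phase 1 coordinates. Its Phase 3 coordinates therefore have norm $\delta_k$.

Finally, project (9) onto the span of the Phase 3 vectors $\xi$, which is orthogonal to $\mathcal S$. The result is $\sum_{t\in\text{Phase 3}}\langle u_k,v_t\rangle\xi_{k,t}+o(1)$. These sums have norms $\delta_k$ and are orthogonal for different $k$. Both distance bounds follow. □

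### A.1.5 What no algorithm can reach

**Proposition 6 (unreachability for arbitrary algorithms).** *Let $\eta\beta\le1$. Fix integers $q,J\ge0$ and put $r=\lfloor8q/(J+1)\rfloor$. For all sufficiently large $n$:*

*(a) Every randomized $q$-probe algorithm has an admissible instance on which, with probability at least $0.99$,*
$$\mathrm{err}\ge\frac{\Pi(J)}{33}\Big(\sum_{k>r}c_k^2\Big)^{1/2}.$$

*(b) Every deterministic $q$-probe algorithm has an admissible instance on which*
$$\mathrm{err}\ge\frac{\Pi(J)}{33}\sum_{k>r}c_k.$$

*(c) The bound in (a) may be replaced by $\frac12p(1)(\sum_{k>q}c_k^2)^{1/2}$. If $q<K(T-1)$, it may also be replaced by a positive constant depending only on $q,K,T,\eta\beta,c$.*

**Proof.** We may assume that the claimed bound is positive. We apply Proposition 5 with $\gamma\le0.01$ sufficiently small.

*(a)* Choose $B$ by Proposition 2(c). By Proposition 4(c), all but at most $r$ defects are at least $\Pi(J)/32$. Since $\hat y\in\mathcal S$, Proposition 5 gives the bound for each fixed seed, with probability at least $0.99$ over the instance. Averaging over seeds and applying Fubini's theorem produces one admissible instance.

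*(b)* With the same $B$, fix a realization satisfying Proposition 5 and a unit vector $u\perp\mathcal S$. Choose orthogonal maps $O_k$ that fix $\mathcal S$ pointwise and send the component of $\phi(H_k)g_k$ orthogonal to $\mathcal S$ to a nonnegative multiple of $u$.

The instance $(O_kH_kO_k^\top,g_k)_k$ is admissible. It gives the same answers, because every probe vector and answer lies in $\mathcal S$. The output is therefore still $\hat y$. The new target is $\sum_kc_kO_k\phi(H_k)g_k$, and its component along $u$ is at least $\sum_kc_k\delta_k-\gamma$.

*(c)* Take $B=1$, so that $\|f^B\|\ge p(1)$. By Proposition 4(a), the numbers $1-\delta_k^2/\|f^B\|^2$ lie in $[0,1]$ and sum to at most $q$. Hence $\sum_kc_k^2\delta_k^2\ge p(1)^2\sum_{k>q}c_k^2$.

If $q<K(T-1)$, Proposition 4(b) shows that $\sum_kc_k^2\delta_k^2$ never vanishes. It is continuous on the compact set of triangular systems, so its minimum is positive. In both cases, conclude as in (a). □

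**Corollary 6.1 (exact counts).** *On admissible instances, $Q_{\rm det}(0)=Q_{\rm rand}(0)=K(T-1)$. As $\eta\to0$ with $K,T,\beta,G,c$ fixed, the least number of probes giving $\|\hat\theta-\bar\theta(T)\|=o(\eta^2)$ uniformly over admissible instances of all dimensions is $K$, with or without randomization.*

**Proof.** LOGIC attains $K(T-1)$, and Proposition 6(c) rules out fewer probes. Since $p(1)=\eta\beta(T-1)/8+O(\eta^2)$, the same part gives an absolute error of order $\eta^2$ when $q<K$. Conversely, the output
$$\hat\theta=\theta-\eta T\sum_kc_kg_k+\eta\binom T2\sum_kc_k\big(g_k-\nabla\mathcal L_k(\theta-\eta g_k)\big)$$
uses $K$ probes. By the expansion in Proposition 1, its error is $O(\eta^3)$ for all losses satisfying (A1)–(A3). □

**Reading.** These bounds place no restriction on the update rule. They apply to signed aggregation, momentum, Adam and line searches, provided each evaluation point is counted as a probe.

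### A.1.6 The bounds are attained

Put $K_*=\lfloor1/c_1\rfloor$, which equals $K$ for uniform weights. For an integer $M\ge1$, define
$$R_M(\epsilon)=\max_{m\in\{1,\dots,M\}}m\,d(\epsilon\sqrt m).$$

**Proposition 7 (query complexity).** *On admissible instances, for all $K\ge1$, $T\ge2$, $0<\eta\beta\le1$ and $\epsilon>0$,*
$$\tfrac1{16}K_*\,d(100\epsilon)\le Q_{\rm det}(\epsilon)\le K\,d(\epsilon),$$
$$\tfrac1{16}R_{K_*}(100\epsilon)\le Q_{\rm rand}(\epsilon)\le9R_K(\epsilon/14).$$

**Proof.** *Deterministic lower bound.* We may assume $J=d(100\epsilon)-1\ge0$, so that $\Pi(J)>100\epsilon$. If $q\le K_*(J+1)/16$, then $r\le K_*/2$ and $\sum_{k>r}c_k\ge1/2$. Proposition 6(b) gives $\mathrm{err}>\epsilon$.

*Randomized lower bound.* Fix $m\le K_*$. Form $m$ groups by assigning the tasks, in decreasing order of weight, to a currently lightest group. Let $w$ be the smallest final group weight. A group with several tasks weighs at most $2w$: it weighed at most $w$ before its last task, and that task is no heavier than its first. A singleton weighs at most $1/m$. The total is one, so $w\ge1/(2m)$.

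Give all tasks in a group the same loss. This produces an $m$-task problem with weights at least $1/(2m)$. We may assume $J=d(100\epsilon\sqrt m)-1\ge0$. If $q\le m(J+1)/16$, then $r\le m/2$, and Proposition 6(a) gives
$$\mathrm{err}>\frac{100\epsilon\sqrt m}{33\sqrt{8m}}>\epsilon$$
with probability at least $0.99$.

*Deterministic upper bound.* Put $z_{k,j}=C_j(I-2H_k/\beta)g_k$. Then $\|z_{k,j}\|\le1$, and $j$ probes compute $z_{k,0},\dots,z_{k,j}$. By Proposition 2(a), $y=\mathbb Ez_{k,|Z|}$ with $k\sim c$ independent of $Z$. Keeping only the terms with $|Z|\le j$ costs $Kj$ probes and has error at most $\Pi(j)$.

*Randomized upper bound.* We obtain error $14\epsilon$ with $9R$ probes, where $R=R_K(\epsilon)$. Put $d_0=d(\epsilon\sqrt K)$ and $\Pi_0=\Pi(d_0)$. Compute the terms with $|Z|\le d_0$ exactly, at cost $Kd_0\le R$. If $\Pi_0\le4\epsilon$, stop.

Otherwise let $m=\lfloor\Pi_0^2/(16\epsilon^2)\rfloor$, so that $1\le m\le K$. Estimate the remaining terms by $\Pi_0$ times the mean of $m$ independent samples of $z_{k,|Z|}$ conditioned on $|Z|>d_0$. The mean squared error is at most $\Pi_0^2/m\le32\epsilon^2$. So the error exceeds $14\epsilon$ with probability less than $1/6$.

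To bound the cost, put $d_1=d(\epsilon\sqrt m)$. Then $\Pi(d_1)\le\Pi_0/4$, so $d_1>d_0$. Log-concavity gives $\Pi(d_0+i(d_1-d_0))\le4^{-i}\Pi_0$. Hence
$$\mathbb E\big[\,|Z|\ \big|\ |Z|>d_0\big]=d_0+\sum_{j\ge d_0}\frac{\Pi(j)}{\Pi_0}\le d_0+\tfrac43(d_1-d_0)\le\tfrac43d_1.$$
The expected sampling cost is at most $\frac43md_1\le\frac43R$. Abort if the sampling cost would exceed $8R$, which has probability at most $1/6$. □

**Corollary 7.1 (explicit rates).** *There is a universal $\epsilon_0>0$ such that, on admissible instances with uniform weights and $e^{-\tau}\le\epsilon\le\epsilon_0$,*
$$Q_{\rm det}(\epsilon)=\Theta\big(K\sqrt{\tau\log(1/\epsilon)}\big),\qquad Q_{\rm rand}(\epsilon)=\Theta\Big(\min\{K,\epsilon^{-2}\}\sqrt{\tau\log\big(e+1/(K\epsilon^2)\big)}\Big).$$

**Proof.** Take $\epsilon_0=e^{-256}/100$, which forces $\tau\ge256$. For $0\le u\le2$ and $t\le T$,
$$\mathbb Ee^{uS_t}=\big(1+\tfrac h2(\cosh u-1)\big)^t\le e^{\tau u^2/2}.$$
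Chernoff's bound gives $\Pi(j)\le2e^{-j^2/(2\tau)}$ for $j\le2\tau$. Thus
$$d(\delta)=O\big(\sqrt{\tau\log(2/\delta)}\big)\qquad(e^{-\tau}/14\le\delta<1).\tag{10}$$

For $0<u\le1$ and $t\ge T/4$, we also have $\mathbb Ee^{uS_t}\ge e^{\tau u^2/32}$. At least half of the times $t<T$ satisfy $t\ge T/4$. Applying the Paley–Zygmund inequality to $e^{uS_t}$ gives
$$\Pr(Z\ge\tau u/32-1/u)\ge\tfrac18e^{-2\tau u^2}.$$
Take $u^2=\log(1/\delta)/(4\tau)$. The right side becomes $\sqrt\delta/8$, and we obtain
$$d(\delta)\ge\tfrac1{128}\sqrt{\tau\log(1/\delta)}\qquad(e^{-\tau}\le\delta\le e^{-256}).\tag{11}$$
The deterministic rate follows from Proposition 7.

For the randomized lower bound, use (11) with $m=\min\{K,\lfloor(\epsilon_0/\epsilon)^2\rfloor\}$ and $\delta=100\epsilon\sqrt m$. In the upper bound, only $m\le\min\{K,196\epsilon^{-2}\}$ contribute. By (10), each contributes $O\big(m\sqrt{\tau\log(e+1/(m\epsilon^2))}\big)$, and this expression increases with $m$. □

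### A.1.7 Assumptions versus the implemented algorithm

**The target.** As in the original unreachability result, the copies take plain gradient steps with exact gradients, fixed weights and a fixed anchor. The implemented LOGIC uses Adam, minibatches and task heads, which we do not analyze.

**The cost.** We count evaluation points. A probe on which an algorithm reads one task gradient costs the same as a probe on which it reads all $K$. The lower bounds therefore also hold when gradients are charged individually.

**The losses.** The query lower bounds extend to every class containing the admissible quadratics. The upper bounds of Proposition 7 are proved only for those quadratics.

### A.1.8 Summary

*Established.* Under smoothness and independence assumptions, the second-order obstruction extends to signed coefficients and to averages of fewer than $K$ trajectories (Proposition 1). On admissible quadratics, exactly $K$ probes are needed for second-order accuracy and exactly $K(T-1)$ for exact reproduction (Corollary 6.1). For uniform weights, the deterministic and randomized complexities are determined at every accuracy, up to universal constant factors in count and accuracy (Proposition 7).

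*Not established.* We have not determined the optimal constants, the smallest dimension in which the lower bounds hold, or matching bounds when $K_*\ll K$.
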